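# Continuous Canonicalization: Free Invariants, Template Alignment, and a Universal Error Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Which symmetries can be removed by a continuous choice of orbit representative? We answer this question for every compact group acting linearly on a Euclidean space. A continuous canonicalizer exists if and only if the invariant polynomials form a free algebra. In that case there is one template to which every orbit has a unique closest point. These closest points fill a convex cone, and the resulting canonicalizer is $\sqrt D$-Lipschitz, where $D$ is the largest degree of a basic invariant. In every other case, the uniform invariance and orbit errors cannot both be made small at any stability budget, and the expected orbit error of an invariant $L$-Lipschitz map is at least of order $L^{-4}$. The exponent $4$ is optimal and depends on neither the group nor the dimension. As an application, a symmetric $3\times3$ matrix together with a vector has a $2$-Lipschitz canonical form under $O(3)$, although principal-axis alignment with a sign convention is discontinuous.

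## 1 Introduction

Some canonical forms are stable. Sorting a list is $1$-Lipschitz, and replacing a square matrix by the positive factor in its polar decomposition is $\sqrt2$-Lipschitz. Others cannot even be continuous, such as any ordering of a planar point cloud. The positive results come from special formulas and the negative ones from separate topological computations. Neither method decides a new action.

Anonymous (2027) asks what approximation can recover when an obstruction is present. That paper shows that vanishing defects force Lipschitz constants to diverge, and proves a $\Theta(1/L)$ population rate for free finite actions. It leaves continuous groups and changing stabilizers open. For these actions a prior question is also unanswered: which of them are obstructed?

We settle this question for all compact linear actions. First, we give an algebraic criterion: a continuous canonicalizer exists exactly when the basic invariants satisfy no relation. Second, we show that one construction, alignment to a fixed template, succeeds whenever any construction does, with an explicit Lipschitz constant. Third, we prove a gap in population error. The optimal error either vanishes at budget $\sqrt D$ or stays above a constant times $L^{-4}$.

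The proofs use no classification of groups or representations. They rest on a single discriminant polynomial, which turns out to be hyperbolic on the normal space of every principal orbit.

## 2 Related work

Dym et al. (2024) rule out continuous canonicalization for permutations, rotations and orthogonal maps of point clouds, by showing that a quotient map has no right inverse. Our Lemma 1 is a local, approximate version of their strategy. The defects and the population objective used here are those of Anonymous (2027), as is the idea of spreading a fixed error over a layer of width $1/L$. Canonicalization by optimizing over an orbit is studied by Kaba et al. (2023).

The closest positive results are Weyl chambers, for finite reflection groups and connected polar groups (Dadok, 1985), and the $\sqrt2$ bound for the matrix absolute value (Araki and Yamagami, 1981). Blum-Smith et al. (2025) survey and extend bounds on the Euclidean distortion of orbit spaces.

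A finite linear group has free invariants exactly when it is generated by reflections (Shephard and Todd, 1954; Chevalley, 1955). For connected simple groups, the representations with free invariants are classified (Kac et al., 1976; Schwarz, 1978). The implication (d)⇒(c) in Theorem 1 is a case of the slice method used there.

Several ideas in our proofs have precedents. For groups already known to have free invariants, Sartori and Talamini (1991) study the divisibility relation in Lemma 3(c) and the interior maximum of the boundary polynomial. Procesi and Schwarz (1985) use Kempf–Ness theory to study real orbit spaces. For permutations of a list, our template is Stieltjes' equilibrium configuration, whose integer Hessian spectrum is due to Calogero (1977).

To our knowledge, the criterion, the general alignment theorem, and the universal exponent are new.

## 3 From individual obstructions to an exact criterion

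Let $V\ne0$ be a Euclidean space, $K$ its closed unit ball, and $G\subset O(V)$ a closed subgroup with Lie algebra $\mathfrak g$. The group may be finite or disconnected. A *canonicalizer* is a map $C:V\to V$ with $C(gx)=C(x)$ and $C(x)\in Gx$. For continuous $f:K\to V$, put

$$\mathrm{Inv}_K(f)=\sup_{x\in K,\,g\in G}|f(gx)-f(x)|,\qquad \mathrm{Orb}_K(f)=\sup_{x\in K}d(f(x),Gx).$$

Let $R=\mathbb R[V]^G$ be the algebra of invariant polynomials. Fix a minimal homogeneous generating set $p_1,\dots,p_r$, with degrees $d_1,\dots,d_r$, and put $D=\max_i d_i$. The action is *coregular* if the $p_i$ are algebraically independent.

The geometric obstruction is local. The stabilizer $G_x$ acts on the normal space $\nu_x=(\mathfrak gx)^\perp$; this is the *slice representation*. Decompose it orthogonally as $\nu_x=U_x\oplus W_x$, where $U_x$ is the fixed subspace. The point $x$ is *principal* if $W_x=0$. Write $V_{\rm pr}$ for the principal points and $\Sigma$ for their complement.

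Suppose $b\in\Sigma$ and $b+v$ is principal for all small nonzero $v\in W_b$. We call $b$ a *mirror point* if $G_b$ is transitive on the unit sphere of $W_b$, and a *Hopf point* otherwise. The origin is a Hopf point for a sign acting on $\mathbb R^2$, a phase acting on $\mathbb C^2$, and a unit quaternion acting on $\mathbb H^2$.

**Theorem 1 (Criterion).** *The following are equivalent.*

- *(a) A continuous canonicalizer exists.*
- *(b) There are continuous maps $f_n:K\to V$ with $\mathrm{Inv}_K(f_n)+\mathrm{Orb}_K(f_n)\to0$.*
- *(c) There are no Hopf points.*
- *(d) The action is coregular.*
- *(e) For some $w\in V$, every orbit has a unique point closest to $w$.*

Condition (b) assumes no equicontinuity. On an obstructed ball, therefore, diverging Lipschitz constants do not make the uniform defects small.

The template in (e) has a formula. Define the *discriminant* $h$ as the greatest common divisor, in $\mathbb R[V]$, of the invariant polynomials that vanish on $\Sigma$. Choose

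$$w\in\operatorname*{argmax}_{x\in V}\ |h(x)|\,e^{-|x|^2/2}.\tag{1}$$

**Theorem 2 (Template alignment).** *Suppose the action is coregular. Every orbit $Gx$ has a unique point $C(x)$ closest to $w$. The image of $C$ is a closed convex cone in $\nu_w$, a subspace of dimension $\dim V/G$. For all $x,y\in V$,*

$$d(Gx,Gy)\le|C(x)-C(y)|\le\sqrt D\,d(Gx,Gy).$$

Both theorems come from the potential $\Phi=\log|h|-|x|^2/2$. A polynomial change of generators makes its gradient flow linear, with decay rates $d_i$. Without Hopf points, the equilibrium $w$ is principal, and this forces the generators to be independent. The same linearization computes the Hessian of $\log|h|$ at $w$: it is $+1$ along the orbit and at least $1-D$ across it. Hyperbolicity makes this Hessian nonpositive on the normal space of every aligned principal orbit. Comparing the two facts gives $\sqrt D$. Complete proofs are in Appendix A.

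**Proposition 1 (Sharp constant).** *For every $D\ge2$ there is a coregular action with largest degree $D$ for which no alignment to a fixed template has Lipschitz constant below $\sqrt D$.*

**Proposition 2 (No spurious alignments).** *Suppose $G$ is connected and the action is coregular. Then $C(x)$ is the only local minimizer of the distance to $w$ on $Gx$.*

## 4 A universal gap in population error

Let $P$ be a probability distribution on $K$ with density bounded below by a positive constant. Define

$$\eta(L)=\inf\ \mathbb E_{X\sim P}\,d(f(X),GX),$$

where the infimum is over invariant $L$-Lipschitz maps $f:K\to V$.

**Theorem 3 (Error gap).** *If the action is coregular, then $\eta(L)=0$ for $L\ge\sqrt D$. Otherwise there is $c>0$, depending on the action and on $P$, such that*

$$\eta(L)\ge\frac{c}{(L+1)^4}\qquad(L\ge0).$$

*The exponent is attained by the unit quaternions acting on $\mathbb H^2$, with $P$ uniform.*

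Hopf points may have arbitrarily large codimension, so one might hope to hide the error in a very thin tube around them. Theorem 3 rules this out. The gradient flow of $\Phi$ transfers the topology near the template to the whole orbit space. There it produces an obstruction of dimension at most four, because every nontrivial compact Lie group has a nontrivial $\pi_0$, $\pi_1$ or $\pi_3$.

## 5 Examples

### 5.1 Standard actions

Classical descriptions of invariant rings now decide continuous canonicalization.

| Action | Continuous canonicalizer | Bound from Theorem 2 |
|---|---|---|
| Finite $G\subset O(V)$ | iff $G$ is generated by reflections | $\sqrt D$ (chambers attain $1$) |
| $O(d)$ on $\mathbb R^{d\times n}$ | iff $n\le d$ | $\sqrt2$ |
| $SO(d)$ on $\mathbb R^{d\times n}$, $d\ge2$ | iff $n<d$ | $\sqrt2$ |
| $SO(3)$ on spherical harmonics of degree $\ell$ | iff $\ell\le2$ | at most $\sqrt3$ |
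| $G_2$ on $n$ vectors in $\mathbb R^7$ | iff $n\le3$ | at most $\sqrt3$ |

The first three rows recover the point-cloud obstructions of Dym et al. (2024) on the full space. The second also recovers the real Araki–Yamagami inequality.

### 5.2 A symmetric matrix and a vector

Principal-axis alignment diagonalizes a symmetric matrix $A$ and fixes the signs of the axes using a vector $v$. The canonical pair can jump when eigenvalues collide. This instability is avoidable.

**Corollary 1 (Hermite template).** *Let $O(n)$ act on pairs by $(A,v)\mapsto(gAg^\top,gv)$, with squared norm $\|A\|_F^2+|v|^2$. Let $\theta_1,\dots,\theta_n$ be the zeros of the physicists' Hermite polynomial $H_n$. Alignment to*

$$w=\big(\operatorname{diag}(\theta_1,\dots,\theta_n),\ (1,\dots,1)\big)$$

*is unique for every pair and is $\sqrt{n+1}$-Lipschitz. The canonical pairs satisfy $A_{ij}=(v_i-v_j)/(2\theta_i-2\theta_j)$ for $i\ne j$. Under $SO(n)$ with $n\ge2$, no continuous canonicalizer exists.*

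For $n=3$ the nodes are $0,\pm\sqrt{3/2}$ and the bound is $2$.

## 6 Implications for design and evaluation

The invariant ring can be checked before any canonicalizer is trained. If it is free, composing $C$ with an $L$-Lipschitz backbone gives an exactly invariant, $L\sqrt D$-Lipschitz predictor. The representation separates all orbits and has the smallest possible dimension. Convex combinations of canonical inputs remain canonical.

If the ring is not free, no architecture removes the uniform error floor. An exactly invariant model whose expected error falls faster than $L^{-4}$ must be exploiting a population whose density is not bounded below.

## 7 Limitations and open directions

The results concern linear actions on the whole space or ball. A restricted data domain can admit a canonicalizer when the ambient action does not. Theorem 2 controls the canonical object, and the aligning group element may still jump. Thus Corollary 1 does not canonicalize a whole point cloud from its moments.

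Proposition 1 proves optimality only among fixed-template alignments. We do not know whether other constructions achieve an absolute Lipschitz constant for all coregular actions. Theorem 3 gives the best universal exponent, and individual actions can have slower decay. We prove no running-time bounds and report no experiments.

## 8 Conclusion

A compact linear symmetry can be removed continuously exactly when its invariants are free. In that case a single template gives a Lipschitz canonical form with convex image. Otherwise the uniform error has a positive floor, and the population error decays no faster than $L^{-4}$.

## A Core proofs

### A.1 Standard tools

Let $\pi:V\to Y=V/G$ be the quotient map, with the orbit metric on $Y$. We use the following published results.

**(T1) Slices** (Bredon, 1972). If $\mathcal S$ is a small $G_x$-invariant neighborhood of $x$ in $x+\nu_x$, then $G\times_{G_x}\mathcal S\to G\mathcal S$ is a diffeomorphism onto an open set. The set $V_{\rm pr}$ is open and dense. Its quotient $Y_{\rm pr}$ is a connected Riemannian manifold, of dimension $k$ say, and $d\pi_x$ maps $\nu_x$ isometrically onto its tangent space. Principal stabilizers are conjugate, and every other stabilizer properly contains one. The orbit types partition $V$ into finitely many semialgebraic submanifolds.

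**(T2) Invariants** (Schwarz, 1975; Procesi and Schwarz, 1985). Any finite generating set of $R$ embeds $Y$ as a closed subset of a Euclidean space. The gradients of the generators at $x$ span $U_x$. Every smooth invariant function is a smooth function of the generators.

**(T3) Complex orbits** (Kempf and Ness, 1979; Luna, 1973). Suppose $z=x_1+ix_2\in V_{\mathbb C}$ satisfies $\langle\xi x_1,x_2\rangle=0$ for all $\xi\in\mathfrak g$. Then $G_{\mathbb C}z$ is closed, and the stabilizer of $z$ is $(G_z)_{\mathbb C}$. There is an invariant polynomial $a$ with $a(z)\ne0$ such that every point of $\{a\ne0\}$ has stabilizer conjugate into $(G_z)_{\mathbb C}$. For real $x$, the variety $Z=\operatorname{Spec}(R\otimes\mathbb C)$ is smooth at $\pi(x)$ exactly when the slice representation at $x$ is coregular.

**(T4) Hyperbolic polynomials** (Gårding, 1959). Let $a$ be a real homogeneous polynomial with $a(e)\ne0$, and suppose $s\mapsto a(u+se)$ has only real roots for every real $u$. Then the component $\Omega$ of $\{a\ne0\}$ containing $e$ is a convex cone. For $y\in\Omega$ and every $u$, one has $a(y+tu)=a(y)\prod_j(1+t\lambda_j)$ with real $\lambda_j$. In particular, $\log|a|$ is concave on $\Omega$.

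**(T5) Actions without mirrors** (Gorodski and Lytchak, 2014, Proposition 1.1 and §1.4). If a closed subgroup of $O(V)$ has no mirror points, that is, if its orbit space has no boundary, then its principal stabilizer is trivial. We need this only for Theorem 3.

We record two consequences of (T1).

First, *mirror points and Hopf points together are dense in $\Sigma$*. In an open set meeting $\Sigma$, choose $b\in\Sigma$ whose stabilizer has least dimension and, subject to that, fewest components. For small nonzero $v\in W_b$, the stabilizer of $b+v$ is a proper subgroup of $G_b$. Hence $b+v$ is principal.

Second, near a mirror or Hopf point $b$, the set $\Sigma$ is the $G$-saturation of a neighborhood of $b$ in $b+U_b$. It has codimension $\dim W_b$. The unit sphere $S$ of $W_b$ fibers over the closed manifold $Q=S/G_b$. At a Hopf point, $S$ is connected, $\dim Q\ge1$, and $\dim U_b=k-1-\dim Q\le k-2$.

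### A.2 Hopf points as obstructions

**Lemma 1 (Local error floor).** *Let $b$ be a Hopf point, scaled so that $|b|<1/2$. There are $\rho,\varepsilon>0$ with the following property. For every continuous invariant $f:K\to V$ and every $u\in U_b$ with $|u|\le\rho$, some $v\in W_b$ with $|v|\le\rho$ satisfies*

$$d\big(f(b+u+v),\,G(b+u+v)\big)\ge\varepsilon .$$

*Proof.* Choose $\rho$ so that $\mathcal S=\{b+u+v:|u|,|v|<3\rho\}$ is a slice contained in $K$. Suppose the conclusion fails for some $f$ and $u$. Each smallness condition on $\varepsilon$ below is independent of $f$ and $u$, by compactness.

For small $\varepsilon$, the map $v\mapsto f(b+u+v)$ takes values in $G\mathcal S$. It factors through the contractible cone $\{|v|\le\rho\}/G_b$. Its composite with $G\mathcal S\to G/G_b$ therefore lifts to a continuous map $g$ from this cone to $G$. Thus

$$g(v)^{-1}f(b+u+v)=b+u'(v)+v'(v)\in\mathcal S,$$

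where $v'$ is continuous and $G_b$-invariant.

The map $\mathcal S/G_b\to Y$ is an open embedding. So, for small $\varepsilon$, the vector $v'(v)$ is uniformly close to $G_bv$. On $|v|=\rho$, normalizing $v'$ gives a map $\sigma:Q\to S$. Its composite with $S\to Q$ is close to the identity, and hence homotopic to it.

If $\dim Q<\dim S$, this makes $H^{\dim Q}(Q;\mathbb Z_2)\ne0$ inject into $H^{\dim Q}(S;\mathbb Z_2)=0$. If the dimensions agree, $S\to Q$ is a connected covering with more than one sheet, yet it is onto on fundamental groups. Both are impossible. □

**Lemma 2.** *A coregular action has no Hopf points.*

*Proof.* Put $p=(p_1,\dots,p_r)$. Algebraic independence and (T2) give $r=k$. Hence $p(V_{\rm pr})$ is open in $\mathbb R^k$, while $p(V)$ is closed.

Suppose $b$ is a Hopf point, and let $O$ be a small ball about $p(b)$. The closed subset $p(\Sigma)\cap O$ lies in $p(b+U_b)$, so it has dimension at most $k-2$ and connected complement in $O$. The set $p(V_{\rm pr})\cap O$ is nonempty, open and closed in that complement. Therefore $O\subset p(V)$.

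Take a smooth invariant $a\ge0$ equal to $d(\cdot,Gb)^2$ near $Gb$, and write $a=A\circ p$ with $A$ smooth. Then $A\ge0$ on $O$ and $A(p(b))=0$, so $A(t)=O(|t-p(b)|^2)$. For $v\in W_b$, (T2) gives $p(b+v)-p(b)=O(|v|^2)$. Consequently $|v|^2=a(b+v)=O(|v|^4)$, a contradiction. □

### A.3 The discriminant and its flow

This subsection applies to every action. Let $\mathfrak a\subset R$ be the ideal of invariants vanishing on $\Sigma$, so that $h=\gcd\mathfrak a$.

**Lemma 3 (Discriminant).** *The polynomial $h$ is homogeneous, and $h\circ g=\pm h$ for $g\in G$. Moreover:*

- *(a) $h(x)\ne0$ at every principal point $x$;*
- *(b) $h(b)=0$ at every mirror point $b$;*
- *(c) $h$ divides $\langle\nabla h,\nabla p\rangle$ for every $p\in R$;*
- *(d) if $x$ is principal and $u\in\nu_x$, then $s\mapsto h(u+sx)$ has only real roots.*

*Proof.* (a) and (d). Let $x$ be principal, and take either $z=x$ or $z=u+sx$ with $s\notin\mathbb R$. Since $u\perp\mathfrak gx$, the hypothesis of (T3) holds. Since $G_x$ fixes $\nu_x$, we have $G_z=G_x$. Let $a$ be the invariant supplied by (T3).

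For $y\in\Sigma$, the compact group $G_y$ properly contains a conjugate of $G_x$. It cannot be conjugated into $(G_x)_{\mathbb C}$, whose maximal compact subgroup is $G_x$. Hence $a$ vanishes on $\Sigma$, and its real and imaginary parts lie in $\mathfrak a$. Thus $\mathfrak a\ne0$, $h$ divides $a$, and $h(z)\ne0$.

The ideal $\mathfrak a$ is graded because $\Sigma$ is a cone, so $h$ is homogeneous. Uniqueness of the gcd gives $h\circ g=\chi(g)h$ for a real character $\chi$. Compactness gives $\chi=\pm1$.

(b) For $a\in\mathfrak a$, transitivity on the sphere of $W_b$ makes $a(b+u+v)$ a polynomial in $u\in U_b$ and $\langle v,v\rangle$. It vanishes at $v=0$, so it is divisible by $\langle v,v\rangle$.

Let $\mathfrak m$ be a complement to $\mathfrak g_b$ in $\mathfrak g$. The complexification of $(\xi,u,v)\mapsto e^\xi(b+u+v)$, with $\xi\in\mathfrak m$, is a local biholomorphism at $0$. It maps $\{\langle v,v\rangle=0\}$ to a complex hypersurface through $b$ on which all of $\mathfrak a$ vanishes. The polynomials $a/h$ have no common factor, so their common complex zeros have codimension at least two. Hence $h$ vanishes on a dense subset of the hypersurface, and therefore at $b$.

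(c) The field $\nabla p$ is equivariant, so its local flow preserves stabilizers and preserves $\Sigma$. The derivation $\partial=\langle\nabla p,\nabla\cdot\rangle$ therefore preserves $\mathfrak a$. Applying it to $a=h\cdot(a/h)$ shows that $h$ divides $(a/h)\,\partial h$ for every $a\in\mathfrak a$. The factors $a/h$ have gcd one, so $h$ divides $\partial h$. □

On $V^\circ=\{h\ne0\}$ put $F=\log|h|$ and $\Phi=F-|x|^2/2$. These functions are invariant. The superlevel sets of $\Phi$ are compact in $V^\circ$, so the template (1) exists and satisfies $\nabla F(w)=w$.

**Lemma 4 (Linearization).** *There is an algebra automorphism of $R$ taking the $p_i$ to generators $q_i$ with*

$$\langle\nabla\Phi,\nabla q_i\rangle=-d_iq_i\quad\text{on }V^\circ.\tag{A.1}$$

*In particular,*

$$q_i(w)=0,\qquad \nabla^2F(w)\,\nabla q_i(w)=(1-d_i)\,\nabla q_i(w).\tag{A.2}$$

*If $w$ is principal, the action is coregular.*

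*Proof.* By Lemma 3(c), $N=\langle\nabla F,\nabla\cdot\rangle$ is a derivation of $R$. It lowers degrees by two, so it is locally nilpotent, and $e^{-N/2}$ is an automorphism. Put

$$q_i=e^{-N/2}p_i=\sum_{j\ge0}\frac{(-1/2)^j}{j!}N^jp_i .$$

The $j$th term has degree $d_i-2j$. Euler's identity gives $\langle x,\nabla q_i\rangle=d_iq_i+Nq_i$, which is (A.1). Evaluating and differentiating (A.1) at the critical point $w$ gives (A.2).

Suppose $w$ is principal. By (T2), after renumbering, $q_1,\dots,q_k$ are local coordinates on $Y_{\rm pr}$ centered at $\pi(w)$. Any other generator has the form $q_j=\varphi(q_1,\dots,q_k)$ near $w$, with $\varphi$ smooth. By (A.1),

$$\varphi(e^{-d_1s}t_1,\dots,e^{-d_ks}t_k)=e^{-d_js}\varphi(t)\qquad(s\ge0).$$

Differentiate more than $d_j$ times in $t$, multiply by $e^{d_js}$, and let $s\to\infty$. All such derivatives of $\varphi$ vanish, so $\varphi$ is a polynomial. The identity $q_j=\varphi(q_1,\dots,q_k)$ then holds on all of $V$.

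Thus $q_1,\dots,q_k$ generate $R$. They are algebraically independent because their gradients at $w$ are independent. Applying $e^{N/2}$ gives the same conclusions for $p_1,\dots,p_k$. □

### A.4 Alignment and the criterion

*Proof of Theorem 2.* By Lemma 2 there are no Hopf points, and we use only this property. Mirror points are then dense in $\Sigma$. Lemma 3(a,b) gives $V^\circ=V_{\rm pr}$, so $w$ is principal.

Put $\nu=\nu_w$, and let $\Omega$ be the component of $\nu\cap V_{\rm pr}$ containing $w$. By Lemma 3(d) and (T4), $\Omega$ is a convex cone and $\Phi$ is strictly concave on it.

*Step 1: an angle bound.* Let $B=\nabla^2F(w)$. Differentiating $\nabla F(gw)=gw$ shows that $B$ is the identity on $\mathfrak gw=\nu^\perp$. The vectors $\nabla q_i(w)$ span $\nu$, so (A.2) gives $B\succeq(1-D)I$ on $\nu$.

Fix $y\in\Omega$. Since $y\perp\mathfrak gw$, skew-symmetry gives $w\in\nu_y$. The segment $[y,w]$ thus lies in $\nu_y$, and it avoids $\{h=0\}$ because $\Omega$ is convex. Apply Lemma 3(d) and (T4) to $h|_{\nu_y}$ with base point $y$. They show that $F|_{\nu_y}$ is concave near $w$.

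Write $\Pi_\nu$ for orthogonal projection onto $\nu$. For every $u\in\nu_y$,

$$0\ge\langle Bu,u\rangle\ge|u-\Pi_\nu u|^2-(D-1)|\Pi_\nu u|^2=|u|^2-D|\Pi_\nu u|^2 .$$

The projections $\nu_y\to\nu$ and $\nu\to\nu_y$ are adjoint maps between spaces of equal dimension, so they have the same singular values. Therefore

$$|d\pi_y(u)|=|\Pi_{\nu_y}u|\ge D^{-1/2}|u|\qquad(u\in\nu).\tag{A.3}$$

*Step 2: the cone meets each principal orbit once.* By (A.3), $\pi:\Omega\to Y_{\rm pr}$ is a local diffeomorphism. It is proper, because $\pi$ is proper and the boundary of $\Omega$ in $\nu$ lies in $\Sigma$. It is therefore a covering of the connected manifold $Y_{\rm pr}$.

Every point of $\Omega\cap Gw$ maximizes $\Phi$, so strict concavity gives $\Omega\cap Gw=\{w\}$. The covering has one sheet. Define $C=(\pi|_\Omega)^{-1}\circ\pi$ on $V_{\rm pr}$. By (A.3), $\|dC\|\le\sqrt D$.

*Step 3: extension to all orbits.* We use the standard fact that shortest segments from a principal point stay principal before their endpoint. To verify it, let $x$ be principal and let $y$ be a point of its own orbit closest to $x$. The first-order condition gives $y\in\nu_x$. If $z\in[x,y)$ and $g\in G_z$, then

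$$|x-y|\le|gx-y|\le|gx-z|+|z-y|=|x-y| .$$

Equality forces $gx=x$. So $G_z\subset G_x$, and $z$ is principal.

Integrating $dC$ along such segments gives $|C(x)-C(y)|\le\sqrt D\,d(Gx,Gy)$ on $V_{\rm pr}$. By density, $C$ extends to a canonicalizer on $V$ with the same bound. It takes values in $\overline\Omega$ and is the identity there. The lower bound in the theorem holds because $C$ is orbit-valued.

Finally, let $y\in Gx$ be any point closest to $w$. Then $[w,y)\subset\nu\cap V_{\rm pr}$, so $y\in\overline\Omega$. Hence $y=C(y)=C(x)$. □

*Proof of Theorem 1.* The implication (a)⇒(b) is immediate.

For (b)⇒(c), average $f_n$ over Haar measure to obtain the invariant map $\bar f_n(x)=\int_Gf_n(gx)\,dg$. Its orbit error is at most $\mathrm{Inv}_K(f_n)+\mathrm{Orb}_K(f_n)$. Lemma 1 then excludes Hopf points.

Under (c), the preceding proof gives (e) and shows that $w$ is principal. Lemma 4 then gives (d). Lemma 2 is (d)⇒(c).

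For (e)⇒(a), let $C(x)$ be the unique closest point and let $x_n\to x$. The sequence $C(x_n)$ is bounded. Each of its limit points lies in $Gx$ and minimizes the distance to $w$, so it equals $C(x)$. □

### A.5 The population gap

*Proof of Theorem 3.* The coregular case follows from Theorem 2. Assume the action is not coregular, so Hopf points exist. Let $f$ be invariant and $L$-Lipschitz. Its error $e(x)=d(f(x),Gx)$ is invariant and $(L+1)$-Lipschitz. Positive constants $c$ below do not depend on $f$ or $L$.

**Case 1: some Hopf point $b$ has $\dim W_b\le4$.** For each $|u|\le\rho$, Lemma 1 gives a point of the disc $\{b+u+v:|v|\le\rho\}$ where $e\ge\varepsilon$. Hence $e\ge\varepsilon/2$ on a subset of that disc of volume at least $c(L+1)^{-4}$. Integrating in the local coordinates $e^\xi(b+u+v)$ proves the bound.

**Case 2: every Hopf point has $\dim W_b\ge5$.** Let $T$ be the closure of the set of Hopf points. It is semialgebraic of codimension at least five. Put $V'=V\setminus T$ and $Y'=V'/G$. By general position, $V'$ is $3$-connected.

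Every nonprincipal point of $V'$ is a limit of mirror points. Therefore

$$V'\cap V^\circ=V_{\rm pr}.\tag{A.4}$$

Theorem 1, applied to slice representations, shows that $x\in V'$ exactly when the slice representation at $x$ is coregular. By (T3), $Y'$ is the part of $Y$ lying in the smooth locus of $Z$.

*Step 1: a contraction.* Embed $Y\subset\mathbb R^r$ and $Z\subset\mathbb C^r$ using $q_1,\dots,q_r$. Then $\pi(w)=0$. Put

$$\psi_t=\operatorname{diag}(e^{-d_1t},\dots,e^{-d_rt}).$$

The $q_i$ satisfy the same weighted homogeneous relations as the $p_i$, so $\psi_t$ is an automorphism of $Z$. The gradient flow of $\Phi$ on $V^\circ$ exists for all $t\ge0$ and preserves stabilizers. By (A.1), it covers $\psi_t$.

For $t\ge0$, it follows that $\psi_t$ maps $Y_{\rm pr}$ into itself. By density it maps $Y$ into itself, and hence also $Y'$ into itself. As $t\to\infty$, it sends compact sets into any neighborhood of $\pi(w)$.

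Consequently, *a sphere in $Y_{\rm pr}$ that is null-homotopic in $Y'$ is null-homotopic in $Y_{\rm pr}$*. Indeed, $\psi_t$ moves the sphere within $Y_{\rm pr}$. For large $t$ it moves the entire null-homotopy into $Y'\cap\pi(V^\circ)$, which equals $Y_{\rm pr}$ by (A.4).

*Step 2: $Y_{\rm pr}$ is not $4$-connected.* By Lemma 4, $w$ is not principal. So the image $\Gamma$ of $G_w$ in $O(\nu_w)$ is nontrivial. Let $\mathcal S\subset V^\circ$ be a small slice ball at $w$, and put $\mathcal S_{\rm pr}=\mathcal S\cap V_{\rm pr}$.

By Lemma 3(b), the slice representation has no mirror points. By (T5), $\Gamma$ acts freely on $\mathcal S_{\rm pr}$. By (A.4), the complement of $\mathcal S_{\rm pr}$ in $\mathcal S$ has codimension at least five, so $\mathcal S_{\rm pr}$ is $3$-connected. The connecting map

$$\pi_j(\mathcal S_{\rm pr}/\Gamma)\to\pi_{j-1}(\Gamma)$$

is therefore onto for $1\le j\le4$.

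One of $\pi_0(\Gamma)$, $\pi_1(\Gamma)$ and $\pi_3(\Gamma)$ is nontrivial, since a nontrivial connected, simply connected compact Lie group has $\pi_3\ne0$. So $\mathcal S_{\rm pr}/\Gamma$ contains an essential sphere of dimension at most four.

Shrink this sphere radially toward $w$ until all its images under $\psi_t$, $t\ge0$, stay in $\mathcal S/\Gamma$. If it were null-homotopic in $Y_{\rm pr}$, then $\psi_t$ would carry the null-homotopy into $\mathcal S_{\rm pr}/\Gamma$ for large $t$. This is impossible, so the sphere is essential in $Y_{\rm pr}$.

*Step 3: a sphere that cannot be lifted.* Let $j\in\{1,2,3,4\}$ be least with $\pi_j(Y_{\rm pr})\ne0$. We claim that $\pi_j(V')=0$. Only $j=4$ needs an argument. In that case $Y_{\rm pr}$ is simply connected, hence orientable.

Suppose a Hopf point $b$ has $\dim W_b=5$. The action on $W_b$ has no mirror points, so by (T5) the image of $G_b$ acts freely on its unit sphere. In odd dimension every orthogonal map has an eigenvalue $\pm1$, so this image is $\{\pm I\}$. Then $Y_{\rm pr}$ contains an open set diffeomorphic to a ball times $\mathbb{RP}^4$, contradicting orientability. Thus $T$ has codimension at least six, and the claim follows.

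Take a smooth essential map $\alpha:S^j\to Y_{\rm pr}$, scaled into the interior of $K/G$. It is not homotopic in $Y_{\rm pr}$ to $\pi\circ\beta$ for any $\beta:S^j\to V_{\rm pr}$. Otherwise $\beta$ would contract in $V'$, and Step 1 would contract $\alpha$ in $Y_{\rm pr}$.

*Step 4: averaging.* Embed $Y_{\rm pr}$ as a submanifold of a Euclidean space, with tubular retraction $\tau$. For $a$ uniform in a small ball, put $\alpha_a=\tau(\alpha+a)$. These maps are homotopic to $\alpha$ and uniformly Lipschitz. Their images lie in one compact subset of $Y_{\rm pr}$ interior to $K/G$.

On that subset, $\pi(X)$ has density bounded below. For each $s\in S^j$, the random point $\alpha_a(s)$ has density bounded above, uniformly in $s$, because $\tau$ is a submersion.

Choose $\varepsilon>0$ so that any map $S^j\to Y$ within $\varepsilon$ of some $\alpha_a$ lies in $Y_{\rm pr}$ and is homotopic to $\alpha_a$ there. Regard $f$ and $e$ as maps on $K/G$. If $e\circ\alpha_a<\varepsilon$ everywhere, then $\beta=f\circ\alpha_a$ contradicts Step 3.

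So for every $a$, the function $e\circ\alpha_a$ is at least $\varepsilon/2$ on a ball in $S^j$ of radius $c/(L+1)$. The density bounds give

$$\mathbb E\,e(X)\ge c\;\mathbb E_a\int_{S^j}e(\alpha_a(s))\,ds\ge c\,(L+1)^{-j}\ge c\,(L+1)^{-4}.$$

**Sharpness.** Let the unit quaternions act on $\mathbb H^2$ by right multiplication. The origin is a Hopf point. The map

$$f_t(x_1,x_2)=\frac{(x_1\bar x_1,\;x_2\bar x_1)}{\max\{|x_1|,t\}}$$

is invariant and $(1+1/t)$-Lipschitz on $K$. Its error is at most one and vanishes when $|x_1|\ge t$. The remaining set has probability $O(t^4)$, so $\eta(L)=O(L^{-4})$. □

### A.6 Sharpness, local minimizers, and the Hermite template

*Proof of Proposition 1.* Let $G$ act on $\mathbb C^D$, generated by complex conjugation and the diagonal unitary matrices of determinant one. Its invariants are freely generated by $|z_1|^2,\dots,|z_D|^2$ and $\operatorname{Re}(z_1\cdots z_D)$. A principal point $y$ has no zero coordinate, and

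$$\nu_y=\operatorname{span}_{\mathbb R}\{y_1e_1,\dots,y_De_D,\ n_y\},\qquad n_y=(i/\bar y_1,\dots,i/\bar y_D).$$

Suppose alignment to $w'$ is unique and $L$-Lipschitz. Uniqueness forces $G_{w'}$ to fix every aligned point, so $w'$ is principal. All aligned points lie in $\nu_{w'}$.

The induced section $Y_{\rm pr}\to\nu_{w'}$ is differentiable almost everywhere. At such a point, with image $y$, its derivative inverts the projection $\nu_{w'}\to\nu_y$. Taking adjoints gives $|\Pi_{\nu_{w'}}u|\ge|u|/L$ for $u\in\nu_y$.

Choose $j$ with $|w'_j|$ largest. Take such points $y$ with $|y_j|\to0$ and all other moduli tending to one. Any limit of the spaces $\nu_y$ contains $\mathbb Ce_j$. The unit vector $iw'_je_j/|w'_j|$ has projection onto $\nu_{w'}$ of length $|w'_j|^{-1}/|n_{w'}|\le D^{-1/2}$. Hence $L\ge\sqrt D$. □

*Proof of Proposition 2.* We first show that no mirror point $b$ has $\dim W_b=1$. Otherwise $\Sigma$ is a smooth hypersurface near $b$. Some irreducible factor of $h$ vanishes on an open piece of it and has nonzero gradient at some point $b'$ of that piece. This factor is invariant because $G$ is connected. Its gradient is normal to $\Sigma$, so it lies in $W_{b'}$, contradicting (T2).

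Thus every mirror orbit has less than maximal dimension. By density, so does every orbit in $\Sigma$.

Let $y\in Gx$ locally minimize the distance to $w$. The first- and second-order conditions give $y\in\nu_w$ and $\langle\xi y,\xi w\rangle\ge0$ for all $\xi\in\mathfrak g$. For $y_t=(1-t)w+ty$ with $0\le t<1$,

$$\langle\xi y_t,\xi w\rangle\ge(1-t)|\xi w|^2 .$$

So $\xi y_t=0$ implies $\xi w=0$. The orbit of $y_t$ has maximal dimension, and $y_t$ is principal. Hence $y\in\overline\Omega$ and $y=C(x)$. □

*Proof of Corollary 1.* By the first fundamental theorem for $O(n)$ and Cayley–Hamilton, the invariants are generated by $\operatorname{tr}A^j$ and $v^\top A^{j-1}v$ for $1\le j\le n$. Their Jacobian has full rank at a diagonal $A$ with distinct entries and a $v$ with no zero coordinate. So the action is coregular, with $D=n+1$.

A pair is principal exactly when $\Delta=\det(v,Av,\dots,A^{n-1}v)\ne0$. For $A=\operatorname{diag}(\lambda)$,

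$$\Delta=\prod_iv_i\prod_{i<j}(\lambda_j-\lambda_i).$$

The discriminant $h$ divides $\Delta^2$, vanishes on $\Sigma$, and is invariant up to sign. On diagonal pairs it is therefore a constant multiple of $\prod_iv_i^a\prod_{i<j}(\lambda_j-\lambda_i)^b$, with $a,b\in\{1,2\}$. A coordinate sign change and a transposition are conjugate in $O(n)$, so $a=b$. Thus $h$ is a constant multiple of $\Delta^a$.

After rescaling by $\sqrt a$, the maximizers in (1) satisfy $v_i^2=1$ and

$$\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}=\lambda_i .$$

These equations say that $H(t)=\prod_i(t-\lambda_i)$ solves $H''-2tH'+2nH=0$, so the $\lambda_i$ are the zeros of $H_n$. Positive rescaling of a template does not change the alignment. Theorem 2 gives uniqueness and the Lipschitz bound. The formula for $A_{ij}$ is the condition $(A,v)\in\nu_w$.

Under $SO(n)$, the invariant $\Delta$ is an additional generator. For $n\ge2$, the degree $n(n+1)$ of $\Delta^2$ exceeds $n+1$, so none of the previous generators becomes redundant. Since $\Delta^2$ is a polynomial in them, the action is not coregular, and Theorem 1 applies. □
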